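# Minimax Blinded Sample Size Re-estimation under Blinded Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators can stabilize a re-estimated sample size, but they do not guarantee power. We determine how many patients such a guarantee requires when the contamination is itself blinded: an adversary who sees all outcomes, but no treatment labels, may replace a fraction $\varepsilon$ of the outcomes in the internal pilot and in the full trial. For any regular parametric model, we find the least Fisher information that this contamination leaves and the exact fraction at which it vanishes. For normal outcomes this breakdown point is 23.9%.

We then construct a two-stage procedure that controls the type I error rate exactly and attains the target power against every such adversary. Among two-stage blinded procedures with these properties, it has the smallest expected sample size at every possible distribution of the pilot data, for one-sided levels $\alpha\ge0.023$. The construction covers normal, lognormal and binary outcomes at every $\varepsilon$ below the breakdown point. For sufficiently small $\varepsilon$, it covers a class of smooth families on compact parameter sets, including the negative binomial, Gamma and inverse Gaussian.

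We assume simple randomization. The results on power and sample size are asymptotic: the target effect tends to zero, $\varepsilon$ stays fixed, and the pilot is large but a vanishing part of the trial.

## 1 Introduction

Blinded sample size re-estimation corrects the planning assumptions of a trial while the treatment labels remain concealed. It descends from the two-stage test of Stein (1945) and the internal pilot design of Wittes and Brittain (1990). Blinded versions were developed by Gould and Shih (1992) and Kieser and Friede (2003); see Friede and Kieser (2006) for a review. Permutation tests remain exact after a blinded adaptation (Posch and Proschan, 2012; Glimm and Läuter, 2013). Maeda et al. (2026) protect power against sampling error in a small pilot by using an upper confidence limit for the variance.

Xu, Li and Friede (2026) unified these methods across outcome types and addressed outliers by estimating the nuisance parameters with robust $Z$-estimators. They proved asymptotic type I error control, but gave no guarantee of power. In their equal-variance normal simulations, contaminating 10% of the treatment arm left the robust procedures with power near 0.64, against a target of 0.80. They listed as future work the selection of the tuning constant and the maximization of the sample size over a confidence region.

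The underlying question is how large a trial must be to keep its power when both the pilot and the final data are contaminated. Classical robust testing (Huber, 1965) lets the contamination depend on the hypothesis. The contamination neighborhoods then overlap when the effect is small, and no sample size suffices. Asymptotic theory therefore shrinks $\varepsilon$ with the effect (Rieder, 1978), and recent work compares sample complexities in these models up to constant factors (Vallinayagam, Pensia and Jog, 2026).

A blinded trial has an additional protection: those who measure, enter, clean or falsify an outcome do not know the treatment label. Bross (1954) showed that non-differential misclassification of a binary outcome preserves the level and reduces power. Buyse et al. (2017) studied the effect of data errors on randomized trials by simulation. The closest game-theoretic work is that of Jin and Lai (2021), who test two simple hypotheses against an adversary who does not know which one holds. We are not aware of a sharp theory for blinded errors that may depend arbitrarily on the outcomes, or of an optimal re-estimation procedure under contamination.

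We provide both, under simple randomization and for small effects.

1. Theorem 1 gives the least Fisher information and the breakdown point in every regular model.
2. Theorem 2 gives a procedure with exact type I error control and asymptotically guaranteed power. It applies to normal, lognormal and binary outcomes up to the breakdown point, and to a class of smooth families for small $\varepsilon$.
3. Theorem 3 shows that its sample size is asymptotically minimal, including the constant, when the pilot is a vanishing part of the trial. Above the breakdown point, no sample size gives an exact test guaranteed power above $\alpha$.

Minimizing Fisher information and clipping the score follow Huber (1964), although our least favorable distributions are different. Attaining a minimax bound with ranks follows Jaeckel (1971). The set of parameters compatible with the pilot data is an identified set in the sense of Horowitz and Manski (1995). The main difficulty is that the nuisance parameters cannot be estimated consistently. We show that the final test can nevertheless attain the bound that would apply if they were known.

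Section 2 presents the procedure and its theory. Section 3 evaluates the results for normal outcomes, and Section 4 discusses their scope. Proofs and examples are in Sections A and B of the Supplementary Materials.

## 2 Minimax blinded sample size re-estimation

### 2.1 Proposed general framework

The treatment labels $A_1,A_2,\ldots$ are independent Bernoulli$(\pi)$ variables with $0<\pi<1$, and we put $\gamma=\pi(1-\pi)$. The pairs $(A_i,Z_i)$ of labels and true outcomes are i.i.d. Control outcomes follow $F_\eta$, where $\eta=(\theta,\omega)\in\Theta$ is unknown. Treated outcomes follow $F_{(\theta+h\delta,\omega)}$, where $\delta>0$ is the target effect. We write $P_h$ for this law, so that $h=0$ is the null hypothesis and $h=1$ is the planning alternative.

Throughout, the family is regular in the sense of Condition R1 in Section A, with sample space $\mathcal Z\subseteq\mathbb R$ and score $s_\eta$ for $\theta$. Fix $\alpha,\beta\in(0,1/2)$ and put $z_*=z_{1-\alpha}+z_{1-\beta}$. Let $n_p$ and $N\ge n_p$ be the pilot and final sample sizes, counting both arms. All limits are taken as

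$$
\delta\to0,\qquad n_p\to\infty,\qquad n_p\delta^2\to0, \tag{1}
$$

with $\eta$, $h$ and $\varepsilon\in(0,1)$ fixed.

**Definition** (Blinded contamination). The recorded outcomes $Y=(Y_1,Y_2,\ldots)$ take values in $\mathcal Z$ and are a measurable function of $Z=(Z_1,Z_2,\ldots)$ and of a random element $\xi$ independent of $(A,Z)$. Let $D_n=\#\{i\le n:Y_i\ne Z_i\}$. The contamination is *admissible* if, with probability tending to one,

$$
D_n\le\varepsilon n+n^{2/3}\qquad\text{for } n=n_p \text{ and } n=N. \tag{2}
$$

The function may depend on $\eta$, $h$, $\delta$ and the procedure in use. It may look at future outcomes, coordinate its changes across patients, and treat the two stages differently. The term $n^{2/3}$ allows independent contamination at rate $\varepsilon$.

A *two-stage blinded procedure* computes $N$ from $Y_1,\ldots,Y_{n_p}$ and then applies a test to $(A_i,Y_i)_{i\le N}$. It is *exact* if, for every fixed record $Y$, it rejects with probability at most $\alpha$ when the labels are independent Bernoulli$(\pi)$. It is *adequately powered* if $\liminf P_1(\text{reject})\ge1-\beta$ for every $\eta\in\Theta$ and every admissible contamination.

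For a single outcome $Z\sim F_\eta$, put $S=s_\eta(Z)$. If $Z$ is recorded as $Y$ through a Markov kernel, the score of the recorded outcome is $\mathbb E(S\mid Y)$. We define the *least information* as an infimum over kernels,

$$
I_\varepsilon(\eta)=\inf\left\{\mathbb E\big[\mathbb E(S\mid Y)^2\big]:\ \mathbb P(Y\ne Z)\le\varepsilon\right\}.
$$

For an interval $J=[l,u]$, let $\psi_J(s)$ be the point of $J$ nearest to $s$. Put $d_J(s)=|s-\psi_J(s)|$ and $m_J(s)=\max(|s-l|,|s-u|)$. With $w=w(Z)$ ranging over $[0,1]$-valued functions, define

$$
R_\eta(J)=\max_{\mathbb Ew\le\varepsilon}\mathbb E\big[(1-w)\,d_J(S)^2+w\,m_J(S)^2\big],
$$

$$
\varepsilon^*(\eta)=\min\left\{\mathbb Ew:\ \mathbb E(w|S|)\ge\tfrac12\mathbb E|S|\right\}.
$$

Thus $\varepsilon^*(\eta)$ is the smallest fraction of patients who carry half of the total absolute score. Let $J_\eta$ be a measurably chosen minimizer of $R_\eta$.

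The testing component assigns a weight $a_i$ to each patient, using the blinded record only. We consider three settings.

**M1** (Normal or lognormal outcomes). Here $\eta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$ and $\varepsilon<2\Phi(-\sqrt{2\log2})\approx0.239$. Let $\varphi$ be the standard normal density, let $t=z_{1-\varepsilon/2}$, and let $k>0$ solve

$$
\varphi(k)-k\Phi(-k)=2\varphi(t). \tag{3}
$$

Let $r_i$ be the rank of $Y_i$ among $Y_1,\ldots,Y_N$, with ties broken by patient number. Use the clipped normal scores

$$
a_i=\psi_{[-k,k]}\big(\Phi^{-1}(r_i/(N+1))\big).
$$

**M2** (Binary outcomes). Here $\theta$ is the success probability, its logarithm or its logit. The control success probability lies in a compact subset of $(\varepsilon,1-\varepsilon)$. Use $a_i=Y_i-N^{-1}\sum_{j\le N}Y_j$.

**M3** (Smooth families). Conditions R2 and R3 in Section A hold, and $\varepsilon\le\varepsilon_0$. The constant $\varepsilon_0>0$ depends only on the model and is determined in Section A.4. Condition R3 supplies a bounded function $H$ that vanishes outside a central part of the sample space. Use

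$$
\widehat\eta\in\arg\min_{\zeta\in\Theta}\Big\|\frac1N\sum_{i\le N}H(Y_i)-\mathbb E_\zeta H\Big\|,\qquad a_i=\psi_{J_{\widehat\eta}}\big(s_{\widehat\eta}(Y_i)\big).
$$

The monitoring component is the same in all three settings. Let $\|F-G\|_j$ be the supremum of $|F(E)-G(E)|$ over unions $E$ of at most $j$ intervals. Let $\widehat G$ be the empirical distribution of the pilot record, take $j=\lceil n_p^{1/8}\rceil$, and set

$$
\widehat\Theta=\{\zeta\in\Theta:\|F_\zeta-\widehat G\|_j\le\varepsilon+2n_p^{-1/3}\},\qquad
\widehat V=\min\Big\{n_p,\ \sup_{\zeta\in\widehat\Theta}\frac1{I_\varepsilon(\zeta)}\Big\}, \tag{4}
$$

with $\sup\emptyset=0$. The cap at $n_p$ serves only to control the mean of $\widehat V$.

**Algorithm 1** (Minimax blinded sample size re-estimation)

1. *Internal pilot study.* Record $Y_1,\ldots,Y_{n_p}$ and compute $\widehat V$ from (4).
2. *Sample size re-estimation.* Recruit up to $N=\max\{n_p,\lceil z_*^2\widehat V/(\gamma\delta^2)\rceil\}$ patients.
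3. *Blinded scoring.* Compute $a_1,\ldots,a_N$.
4. *Final analysis.* Unblind and compute $T=\sum_{i\le N}a_i(A_i-\pi)$. Reject if the upper-tail $p$-value of $T$ is at most $\alpha$, where the reference distribution holds the weights fixed and redraws the labels as independent Bernoulli$(\pi)$ variables.

**Remark 1** (Why the contamination must be blinded). Xu, Li and Friede (2026) simulate contamination of the treatment arm only. That mechanism uses the labels and lies outside our model. No guarantee is possible against arbitrary contamination of that kind. The two arms are at total variation distance $O(\delta)$, so changing a fraction $O(\delta)$ of the treated outcomes makes their distributions identical.

### 2.2 Theoretical results

**Theorem 1** (Least information and breakdown point). *Assume R1.*

*(a) If $\varepsilon<\varepsilon^*(\eta)$, then*

$$
I_\varepsilon(\eta)=\mathbb ES^2-\min_JR_\eta(J)>0.
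$$

*Every minimizer $J$ contains $0$ in its interior. The infimum defining $I_\varepsilon(\eta)$ is attained by a kernel under which $\mathbb E(S\mid Y)=\psi_J(s_\eta(Y))$.*

*(b) If $\varepsilon\ge\varepsilon^*(\eta)$, then $I_\varepsilon(\eta)=0$, and the infimum is attained.*

*(c) For normal and lognormal outcomes, $\varepsilon^*=2\Phi(-\sqrt{2\log2})$. Below this value,*

$$
I_\varepsilon(\mu,\sigma)=\frac{b_k}{\sigma^2},\qquad b_k=\int\min(x^2,k^2)\,\varphi(x)\,dx,
$$

*where $k$ solves (3).*

The constant $b_k$ is the normalizing constant of Huber's Proposal 2. Here it is the fraction of the information that survives the worst contamination.

The next two lemmas concern the testing component. In both, $N\ge n_p$ may be any function of $(Z,\xi)$ with $\delta^2N=O_p(1)$. We write $S_i=s_\eta(Z_i)$ and $\|a\|^2=\sum_{i\le N}a_i^2$.

**Lemma 1** (Conditional power). *Assume R1. Let the weights be any functions of $(Z,\xi)$ with $\max_ia_i^2/\|a\|^2\to0$ in $P_h$-probability. Given $(Z,\xi)$, the test in Step 4 rejects with probability*

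$$
\Phi\Big(h\delta\sqrt\gamma\,\frac{\sum_{i\le N}a_iS_i}{\|a\|}-z_{1-\alpha}\Big)+o_p(1).
$$

*The same holds if the test is randomized at its critical value.*

**Lemma 2** (No loss from unknown nuisance parameters). *In each of M1–M3, under $P_h$ and any admissible contamination, $\max_ia_i^2/\|a\|^2\to0$ in probability and*

$$
\frac{\sum_{i\le N}a_iS_i}{\sqrt N\,\|a\|}\ge\sqrt{I_\varepsilon(\eta)}-o_p(1).
$$

For a distribution $G$ on $\mathcal Z$, define

$$
\Theta(G)=\{\eta\in\Theta:\mathrm{TV}(F_\eta,G)\le\varepsilon\},\qquad
n^*(G)=\frac{(z_{1-\alpha}+z_{1-\beta})^2}{\pi(1-\pi)\,\delta^2}\ \sup_{\eta\in\Theta(G)}\frac1{I_\varepsilon(\eta)}, \tag{5}
$$

where $\mathrm{TV}(F,G)=\sup_E|F(E)-G(E)|$. We call $G$ *possible* if $\Theta(G)$ is nonempty. We write $\mathbb P_G$ and $\mathbb E_G$ when the pilot record is an i.i.d. sample from $G$.

**Theorem 2** (Level, power and sample size). *In each of M1–M3, Algorithm 1 has the following properties.*

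*(a) It is exact. Its type I error rate is at most $\alpha$ for every pilot size, every outcome distribution common to the two arms, and every blinded contamination, whether or not (2) holds.*

*(b) Under (1), for every $\eta\in\Theta$, every $h>0$ and every admissible contamination,*

$$
\liminf P_h(\text{reject})\ge\Phi(hz_*-z_{1-\alpha}).
$$

*In particular, the procedure is adequately powered. For $h<0$, $\limsup P_h(\text{reject})\le\Phi(hz_*-z_{1-\alpha})<\alpha$.*

*(c) Under (1), for every possible $G$, $N/n^*(G)\to1$ in $\mathbb P_G$-probability and $\mathbb E_GN/n^*(G)\to1$.*

**Theorem 3** (Optimality). *Assume (1). In (a) and (b), assume one of M1–M3, let $G$ be possible, and consider any adequately powered two-stage blinded procedure.*

*(a) If the procedure is exact and $\alpha\ge\Phi(-2)\approx0.0228$, then $\liminf\mathbb E_GN/n^*(G)\ge1$.*

*(b) Let $\alpha\in(0,1/2)$ be arbitrary, and suppose only that $\limsup P_0(\text{reject})\le\alpha$ for every $\eta\in\Theta$ and every admissible contamination. Then $\limsup\mathbb P_G(N\le c\,n^*(G))<1$ for every $c<1$.*

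*(c) In any model satisfying R1, let $\varepsilon>\varepsilon^*(\eta)$. There is an admissible contamination under $P_1$ that makes the record independent of the labels for all small $\delta$. Every exact procedure then has power at most $\alpha$, whatever its sample size.*

Thus one procedure attains the lower bound (5) at all possible $G$ simultaneously. The lower bounds contaminate patients independently, so coordination and knowledge of future outcomes give the adversary no first-order advantage.

## 3 Numerical illustration

Suppose that the pilot record follows $G=\mathcal N(\mu,\sigma^2)$ and so shows no sign of contamination. By Theorem 1(c), $n^*(G)$ is the usual sample size multiplied by $\rho^2/b_k$. Here $\rho>1$ solves $\mathrm{TV}(\mathcal N(0,1),\mathcal N(0,\rho^2))=\varepsilon$, since shifting the wider distribution only increases this distance. Table 1 evaluates these formulas.

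**Table 1.** Minimax tuning constant and limiting sample size factors for normal outcomes.

| $\varepsilon$ | $k$ | Lost information, $1/b_k$ | Unidentified variance, $\rho^2$ | Total factor |
|---|---|---|---|---|
| 0.001 | 2.31 | 1.04 | 1.00 | 1.04 |
| 0.01 | 1.51 | 1.28 | 1.04 | 1.33 |
| 0.02 | 1.22 | 1.54 | 1.09 | 1.67 |
| 0.05 | 0.82 | 2.53 | 1.23 | 3.12 |
| 0.10 | 0.47 | 5.93 | 1.51 | 8.98 |

The familiar constants $k=1.5$ and $k=1.345$, used in the final test, are the minimax choices for $\varepsilon\approx0.010$ and $\varepsilon\approx0.015$.

On such data, plug-in rules based on the one-sample variance or Huber's Proposal 2 have a limiting factor of one. By Theorem 3(b), no final test of asymptotic level $\alpha$ makes them adequately powered for any $\varepsilon>0$.

## 4 Conclusions

Blinding limits the damage that contaminated data can do. Contamination that uses the labels can erase an effect $\delta$ by changing a fraction $O(\delta)$ of the outcomes. Blinded contamination needs the fixed fraction $\varepsilon^*$, however small the effect. In settings M1–M3, its cost is the constant factor given by (5). Attaining this bound requires a sample size that is maximized over all parameters compatible with the pilot record.

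The results have several limits. The adversary sees the primary outcome only, and side effects, prognostic covariates or known randomization blocks would give it more information. The power guarantee is asymptotic, and the tolerance in (4) was chosen for the proofs rather than for small pilots. In M3 we have not shown that the bound is attainable all the way to the breakdown point. Lemmas 1 and 2 also apply under continuous monitoring, but Theorem 3(a) and (b) concern two-stage designs only.

# Supplementary Materials

## A Proofs

We use the following regularity conditions.

**R1.** The distributions have densities $f_\eta$, with respect to one $\sigma$-finite measure, that are positive on $\mathcal Z$. At each $\eta\in\Theta$ the family is differentiable in quadratic mean in $\theta$, with score $s_\eta$ and $\mathbb E_\eta s_\eta^2>0$.

**R2.** The set $\Theta$ is compact. There is a function $B\ge1$ with $M=\sup_{\eta\in\Theta}\mathbb E_\eta B^4<\infty$ such that, for $\eta,\zeta\in\Theta$,

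$$
|s_\eta|\le B,\qquad|s_\eta-s_\zeta|+|\log f_\eta-\log f_\zeta|\le B\|\eta-\zeta\|.
$$

**R3.** There are a set $\mathcal C\subset\mathcal Z$, a bounded vector-valued function $H$ vanishing outside $\mathcal C$, and $c>0$ such that, for $\eta,\zeta\in\Theta$,

$$
\|\mathbb E_\eta H-\mathbb E_\zeta H\|\ge c\|\eta-\zeta\|,
$$

$$
F_\eta\Big(s_\eta>\sup_{\mathcal C}s_\eta+2c\Big)\ge c,\qquad F_\eta\Big(s_\eta<\inf_{\mathcal C}s_\eta-2c\Big)\ge c.
$$

Condition R3 says that $\eta$ can be recovered from outcomes whose scores are not extreme.

Put $n_L=\lceil L/\delta^2\rceil$ for fixed $L>0$. We use the following standard consequences of R1 (van der Vaart, 1998, Theorem 7.2 and Lemma 25.34).

- The score has mean zero and finite variance, and the Hellinger distance between the arms is $O(\delta)$.
- The laws of $(A_i,Z_i)_{i\le n_L}$ under $P_h$ and $P_0$ are mutually contiguous.
- The image of the family under a fixed Markov kernel is differentiable in quadratic mean, with score $\mathbb E(S\mid Y)$.

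Suppose that a statistic $X_n(Z_1,\ldots,Z_n)$ tends to zero almost surely under $P_0$. By contiguity, $\max_{n_p\le n\le n_L}|X_n|\to0$ in $P_h$-probability. Hence $X_N=o_p(1)$ whenever $N\ge n_p$ and $\delta^2N=O_p(1)$. We apply laws of large numbers at the index $N$ in this way.

### A.1 Proof of Theorem 1

We suppress $\eta$. Given a kernel with $\mathbb P(Y\neq Z)\le\varepsilon$, put $w(z)=\mathbb P(Y\ne Z\mid Z=z)$. Conditional expectation minimizes squared error, so for every $J$,

$$
\mathbb ES^2-\mathbb E\big[\mathbb E(S\mid Y)^2\big]\le\mathbb E\{S-\psi_J(s(Y))\}^2\le R(J). \tag{S1}
$$

Taking $w\equiv\varepsilon$ in the definition of $R$ and using $\mathbb ES=0$ gives

$$
R([l,u])\ge\varepsilon\max(l^2,u^2). \tag{S2}
$$

As $R$ is lower semicontinuous, it has a minimizer.

*(a)* Put $k_0=\mathbb E|S|-2\max_{\mathbb Ew\le\varepsilon}\mathbb E(w|S|)$, which is positive because $\varepsilon<\varepsilon^*$. Since $S^2-(|S|-k_0)_+^2\ge2k_0|S|-k_0^2$,

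$$
\mathbb ES^2-R([-k_0,k_0])\ge\min_w\big\{2k_0\mathbb E[(1-2w)|S|]-k_0^2\big\}=k_0^2>0.
$$

On the other hand, $R([u,u])=\mathbb ES^2+u^2$. Thus every minimizer $J=[l,u]$ has $l<u$.

Let $\mathcal W$ be the set of pairs $w_-,w_+\ge0$ whose sum $w$ satisfies $w\le1$ and $\mathbb Ew\le\varepsilon$. Define

$$
\mathcal L=\mathbb E\big[(1-w)\{(l-S)_+^2+(S-u)_+^2\}+w_-(S-l)^2+w_+(S-u)^2\big].
$$

Then $R=\max_{\mathcal W}\mathcal L$. The function $\mathcal L$ is convex and differentiable in $(l,u)$. It is affine and weak-star continuous on the convex, weak-star compact set $\mathcal W$. The minimax theorem of Sion (1958) gives $\min_{l\le u}\max_{\mathcal W}\mathcal L=\max_{\mathcal W}\inf_{l\le u}\mathcal L$. Hence $J$ forms a saddle point with some $(w_-,w_+)$.

Since $l<u$, both partial derivatives vanish there:

$$
\mathbb E[(1-w)(S-u)_+]=\mathbb E[w_+(u-S)],\qquad
\mathbb E[(1-w)(l-S)_+]=\mathbb E[w_-(S-l)]. \tag{S3}
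$$

Also $w_+=0$ almost surely on $\{S>(l+u)/2\}$, because moving this weight to $w_-$ would increase $\mathcal L$. So if both sides of the first equation are zero, then $w_+=0$ almost surely. The same holds for $w_-$ and the second equation.

Define probability measures

$$
dQ_+\propto(1-w)(s-u)_+\,dF,\qquad dQ_-\propto(1-w)(l-s)_+\,dF,
$$

omitting either one if its normalizing constant is zero. With probability $w_\pm(Z)$, let $Y$ be an independent draw from $Q_\pm$. Otherwise let $Y=Z$. For a Borel set $E\subseteq\{s>u\}$, (S3) gives

$$
\mathbb E[(S-u)\mathbb I\{Y\in E\}]=\mathbb E[(1-w)(S-u)\mathbb I\{Z\in E\}]-\mathbb E[w_+(u-S)]\,Q_+(E)=0.
$$

Thus $\mathbb E(S\mid Y)=u$ on $\{s(Y)>u\}$. Similarly it equals $l$ on $\{s(Y)<l\}$. On the remaining event $Y=Z$.

Hence $\mathbb E(S\mid Y)=\psi_J(s(Y))$, and the middle term of (S1) equals $\mathcal L=R(J)$. Both inequalities in (S1) are equalities, which proves the formula. Finally, $\psi_J(s(Y))$ has mean zero and positive variance, so $l<0<u$.

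*(b)* Choose $w$, vanishing on $\{S=0\}$, with $\mathbb Ew\le\varepsilon$ and $\mathbb E(w|S|)=\mathbb E|S|/2$. Put $w_+=w\mathbb I\{S<0\}$ and $w_-=w\mathbb I\{S>0\}$. Since $\mathbb ES_+=\mathbb ES_-=\mathbb E|S|/2$, (S3) holds with $l=u=0$. The same kernel then gives $\mathbb E(S\mid Y)=0$. This argument applies to any integrable function $S$ of $Z$ with mean zero.

*(c)* By scaling, take $S\sim\mathcal N(0,1)$. Then $\max_w\mathbb E(w|S|)=2\varphi(t)$ and $\mathbb E|S|=2\varphi(0)$, which gives $\varepsilon^*$.

The left side of (3) equals $\mathbb E(S-k)_+$. It decreases from $\varphi(0)$ and is less than $\varphi(t)$ at $k=t$. For $\varepsilon<\varepsilon^*$, (3) therefore has a unique root, which lies in $(0,t)$.

By convexity and symmetry, $R$ has a symmetric minimizer. For symmetric intervals the maximizing weight is $w=\mathbb I\{|S|>t\}$. Hence, for $k\le t$,

$$
R([-k,k])=\mathbb E(|S|-k)_+^2+8k\varphi(t).
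$$

The derivative vanishes at the root of (3), which is therefore a global minimizer. At this root,

$$
1-R([-k,k])=1-\mathbb E(|S|-k)_+^2-2k\,\mathbb E(|S|-k)_+=b_k.\qquad\square
$$

### A.2 Proof of Lemma 1

Let $f_1$ and $f_0$ be the densities of the treatment and control arms, and put $\bar f=\pi f_1+(1-\pi)f_0$. Given $(Z,\xi)$, the labels are independent with success probabilities $\pi_i=\pi f_1(Z_i)/\bar f(Z_i)$.

Put $W_i=(f_1/f_0)^{1/2}(Z_i)-1$. Under $P_0$, R1 gives $\mathbb E(W_i-h\delta S_i/2)^2=o(\delta^2)$, and $\delta\max_{i\le n_L}|S_i|=o_p(1)$. Hence $\max_{i\le n_L}|W_i|=o_p(1)$ and $\sum_{i\le n_L}W_i^2=O_p(1)$. Since $\pi_i-\pi=2\gamma W_i+O(W_i^2)$,

$$
\max_{i\le n_L}|\pi_i-\pi|=o_p(1),\qquad\sum_{i\le n_L}(\pi_i-\pi-\gamma h\delta S_i)^2=o_p(1). \tag{S4}
$$

By contiguity, (S4) also holds under $P_h$. As $L$ is arbitrary, it holds with $N$ in place of $n_L$.

The statistic $T/(\sqrt\gamma\|a\|)$ therefore has conditional variance $1+o_p(1)$. By the Cauchy–Schwarz inequality, its conditional mean is $h\delta\sqrt\gamma\sum a_iS_i/\|a\|+o_p(1)$. Apply the Berry–Esseen theorem to its conditional distribution and to its reference distribution. Both errors are $O_p(\max_i|a_i|/\|a\|)=o_p(1)$. The standardized critical value thus tends to $z_{1-\alpha}$, and the formula follows. $\square$

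### A.3 Proof of Lemma 2 in setting M1

Let $X_i=\sigma S_i$ be the standardized true outcomes, on the logarithmic scale in the lognormal case. They are almost surely distinct and have the same order as the $Z_i$. The weights are bounded and $\|a\|^2/N\to b_k$. It therefore suffices to prove

$$
\frac1N\sum_{i\le N}a_iX_i\ge b_k-o_p(1). \tag{S5}
$$

*Step 1: A Gaussian inequality.* Put $U(v)=\varphi(\Phi^{-1}(v))$, with $U(0)=U(1)=0$. This function is concave, symmetric about $1/2$, and satisfies $U''=-1/U$. Let $e=\varepsilon/2$, $y\in[0,k]$ and $v=\Phi(-y)$. By (3) and concavity,

$$
U(v)\ge\varphi(k)>2U(e)\ge U(\varepsilon).
$$

In particular $v\ge\Phi(-k)>\varepsilon$. For $|x|\le e$, put $U_\pm=U(v\pm2x)$, $V_\pm=2U(e\pm x)$ and $\Gamma(x)=U_++U_--V_+-V_-$. We claim that

$$
\Gamma(x)\ge\Gamma(0)=2\varphi(y)-4\varphi(t)>0. \tag{S6}
$$

By symmetry and continuity, take $0\le x<e$. Then $U_-\le U_+$ and $V_-\le V_+$. The difference $U_--V_-$ is positive at zero. Its derivative $2U'(e-x)-2U'(v-2x)$ is nonnegative, because $e-x\le v-2x$. So $U_->V_-$. Wherever $\Gamma(x)\ge0$, it follows that

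$$
\frac1{V_-}-\frac1{U_-}=\frac{U_--V_-}{U_-V_-}\ge\frac{U_--V_-}{U_+V_+}\ge\frac{V_+-U_+}{U_+V_+}=\frac1{U_+}-\frac1{V_+}.
$$

Since $\Gamma''=4(1/V_++1/V_--1/U_+-1/U_-)$, the function $\Gamma$ is convex as long as it is nonnegative. We have $\Gamma(0)>0$ and $\Gamma'(0)=0$, so it can never fall below $\Gamma(0)$. This proves (S6).

*Step 2: A deterministic bound.* Let $q=\lfloor\varepsilon N+N^{2/3}\rfloor$ and work on the event $D_N\le q$. Define $\chi_i(y)$ to be $1$ if $\Phi^{-1}(r_i/(N+1))>y$, $-1$ if it is below $-y$, and $0$ otherwise. Then $a_i=\int_0^k\chi_i(y)\,dy$.

Fix $y$. The values $1$ and $-1$ each occur $p$ times, where $p/N=v+o(1)$ uniformly in $y$. Thus $p>q$ for large $N$, and both groups contain unaltered patients. Let $x_+$ be the smallest unaltered $X_i$ with $\chi_i=1$, and let $x_-$ be the largest unaltered $X_i$ with $\chi_i=-1$. Put

$$
m=(x_++x_-)/2,\qquad d=(x_+-x_-)/2>0,\qquad \Delta_i=|X_i-m|.
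$$

Unaltered patients keep their relative order. For each of them,

$$
\chi_i(X_i-m)-d|\chi_i|=(\Delta_i-d)_+.
$$

For an altered patient, the left side is at least $-\Delta_i-d\ge(\Delta_i-d)_+-2\max(\Delta_i,d)$.

Let $\Sigma(n)$ be the sum of the $n$ largest $\Delta_i$. At least $2p-q\ge q$ of the $\Delta_i$ are at least $d$. The sum of $\max(\Delta_i,d)$ over altered patients is therefore at most $\Sigma(q)$. Using $\sum\chi_i=0$ and $\sum|\chi_i|=2p$, we obtain

$$
\sum_i\chi_iX_i\ge2pd+\sum_i(\Delta_i-d)_+-2\Sigma(q)\ge\Sigma(2p)-2\Sigma(q). \tag{S7}
$$

Let $\Sigma^+(n)$ be the sum of the $n$ largest $X_i$, and let $\Sigma^-(n)$ be minus the sum of the $n$ smallest. The $q$ largest $\Delta_i$ come from the $q_-$ smallest and the $q_+$ largest $X_i$, lying below and above $m$ respectively, where $q_-+q_+=q$. With $r=q_--q_+$,

$$
\Sigma(q)=\Sigma^-(q_-)+\Sigma^+(q_+)+mr,\qquad
\Sigma(2p)\ge\Sigma^-(p+r)+\Sigma^+(p-r)+2mr.
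$$

The terms in $m$ cancel when these are substituted into (S7).

*Step 3: Passage to the limit.* The empirical quantile function of a standard normal sample converges almost surely in $L^1$ to $\Phi^{-1}$. Hence $\max_{n\le N}|\Sigma^\pm(n)/N-U(n/N)|=o_p(1)$.

Put $x=er/q\in[-e,e]$. Then $q_\mp/N=e\pm x+o(1)$ and $(p\pm r)/N=v\pm2x+o(1)$. By (S6), (S7) and the uniform continuity of $U$,

$$
\frac1N\sum_i\chi_i(y)X_i\ge\Gamma(x)-o_p(1)\ge2\varphi(y)-4\varphi(t)-o_p(1),
$$

uniformly in $y\in[0,k]$. Integration over $y$ gives the lower bound $2\Phi(k)-1-4k\varphi(t)-o_p(1)$. By (3), the constant equals $2\Phi(k)-1-2k\varphi(k)+2k^2\Phi(-k)=b_k$. This proves (S5). $\square$

### A.4 Proof of Lemma 2 in settings M2 and M3

It suffices to show that the weights, up to a fixed positive factor, are bounded and satisfy

$$
\frac1N\sum_{i\le N}(S_i-a_i)^2\le R_\eta(J_\eta)+o_p(1). \tag{S8}
$$

Indeed, Theorem 1(a) and (S8) give $2\sum a_iS_i\ge\|a\|^2+N\{I_\varepsilon(\eta)-o_p(1)\}$. The inequality of arithmetic and geometric means then gives the bound in Lemma 2. The Cauchy–Schwarz inequality shows that $\|a\|^2/N$ is bounded away from zero in probability, which gives the other assertion.

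Put $g_{J,\lambda}=\max(d_J^2,\,m_J^2-\lambda)$. The maximum defining $R_\eta(J)$ places its weight on the largest values of $(m_J^2-d_J^2)(S)$. If $\lambda$ is a $(1-\varepsilon)$-quantile of this variable, then

$$
R_\eta(J)=\mathbb E_\eta\,g_{J,\lambda}(S)+\lambda\varepsilon. \tag{S9}
$$

*Setting M2.* The rarer outcome carries half of $\mathbb E|S|$ and has the larger absolute score. So $\varepsilon^*(\eta)$ is the probability of that outcome, which exceeds $\varepsilon$. The weights $a_i^\circ=\psi_{J_\eta}(s_\eta(Y_i))$ satisfy

$$
(S_i-a_i^\circ)^2\le g_{J_\eta,\lambda}(S_i)+\lambda\mathbb I\{Y_i\ne Z_i\}.
$$

They satisfy (S8) by (2) and (S9). Centering them changes the left side of (S8) by $2\bar a^\circ\bar S-(\bar a^\circ)^2\le o_p(1)$, where bars denote averages. Since $s_\eta(0)<0<s_\eta(1)$ and $0$ is interior to $J_\eta$, the centered weights are a fixed positive multiple of $Y_i-\bar Y$.

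*Setting M3.* We show that an adversary who biases $\widehat\eta$ must spend part of its budget on changes that do little direct harm. Below, $C$ denotes constants that depend on the model but not on $\varepsilon$ or $\eta$.

*Step 1: A Lipschitz bound.* This step uses only R1 and R2. With $k_1=\varepsilon^{-1/4}$,

$$
R_\eta(J_\eta)\le R_\eta([-k_1,k_1])\le Mk_1^{-2}+2\sqrt{\varepsilon M}+2\varepsilon k_1^2\le5M\sqrt\varepsilon. \tag{S10}
$$

Let $\mathcal J$ be the set of intervals $[l,u]\ni0$ with $\max(l^2,u^2)\le5M\varepsilon^{-1/2}$. We claim that

$$
\big|R_\eta(J)^{1/2}-R_\zeta(J)^{1/2}\big|\le C\|\eta-\zeta\|\qquad(J\in\mathcal J). \tag{S11}
$$

Let $w$ attain $R_\eta(J)$. Put $\ell_\zeta=(1-w)d_J(s_\zeta)^2+w\,m_J(s_\zeta)^2$ and $\Delta=\|\eta-\zeta\|$. Since $\mathbb E_\eta(wB^2)\le\sqrt{\varepsilon M}$, we have $\mathbb E_\eta(B^2\ell_\eta)\le2M+10M^{3/2}$.

Put $\varrho=\min(1,f_\zeta/f_\eta)\ge1-B\Delta$ and $w'=w\varrho f_\eta/f_\zeta$. Then $w'\le w$ and $\mathbb E_\zeta w'\le\varepsilon$. Using $w'$ in the definition of $R_\zeta$, together with $f_\zeta\ge\varrho f_\eta$, gives $R_\zeta(J)\ge\mathbb E_\eta(\varrho\,\ell_\zeta)$.

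The functions $d_J$ and $m_J$ are 1-Lipschitz, so $\ell_\zeta\ge\ell_\eta-2B\Delta\ell_\eta^{1/2}$. By the Cauchy–Schwarz inequality,

$$
R_\eta(J)-R_\zeta(J)\le\Delta\,\mathbb E_\eta\big(B\ell_\eta+2B\ell_\eta^{1/2}\big)\le C\Delta\,R_\eta(J)^{1/2}.
$$

This bound and its counterpart with $\eta$ and $\zeta$ exchanged give (S11).

Taking $J=\{0\}$ shows that $\mathbb E_\eta s_\eta^2$ is continuous, and hence bounded away from zero on $\Theta$. By (S1) and (S10), $I_\varepsilon>0$ on $\Theta$ if $\varepsilon_0$ is small. Theorem 1(b) then shows that $\varepsilon<\varepsilon^*(\eta)$ for all $\eta$, as is also true in M2. Theorem 1(a), (S2) and (S10) give $J_\eta\in\mathcal J$. By (S11), $I_\varepsilon$ is positive and continuous on $\Theta$ in both M2 and M3.

*Step 2: The error of the estimator.* Let $x$ be the fraction of patients $i\le N$ for whom $Y_i\ne Z_i$ and at least one of $Y_i,Z_i$ lies in $\mathcal C$. Only these changes affect $\sum H(Y_i)$. Now put $\Delta=\|\widehat\eta-\eta\|$. By R3,

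$$
\Delta\le\frac2c\Big\|\frac1N\sum_iH(Y_i)-\mathbb E_\eta H\Big\|\le Cx+o_p(1). \tag{S12}
$$

In particular $\Delta\le C\varepsilon$ with probability tending to one, and we work on this event.

Put $J=J_{\widehat\eta}$. We have $R_{\widehat\eta}(J)\le R_{\widehat\eta}(J_\eta)$, so two applications of (S11) give $R_\eta(J)^{1/2}\le R_\eta(J_\eta)^{1/2}+C\Delta$. By (S10),

$$
R_\eta(J)\le R_\eta(J_\eta)+C\varepsilon^{1/4}\Delta,\qquad R_\eta(J)\le C\sqrt\varepsilon. \tag{S13}
$$

Take $\varepsilon_0<c$ so small that $R_\eta(J)$ and $R_{\widehat\eta}(J)$ are both below $c^3$. Then $J$ contains every point within $c$ of $s_\eta(\mathcal C)$ or of $s_{\widehat\eta}(\mathcal C)$. Otherwise R3 would give $\mathbb E_\zeta d_J(s_\zeta)^2\ge c^3$ for $\zeta=\eta$ or $\zeta=\widehat\eta$.

*Step 3: The cost of changes in $\mathcal C$.* Let $\lambda$ be the quantile in (S9) for $\eta$ and $J$, and write $g=g_{J,\lambda}$. Every altered patient satisfies

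$$
(S_i-a_i)^2\le m_J(S_i)^2\le g(S_i)+\lambda.
$$

For the patients counted in $x$, this bound improves by $c^2$.

If $Y_i\in\mathcal C$, then $a_i$ is at least $c$ from both endpoints of $J$. Hence $|S_i-a_i|+c\le m_J(S_i)$, and $(S_i-a_i)^2\le m_J(S_i)^2-c^2$.

If $Z_i\in\mathcal C$, suppose by symmetry that $S_i$ is at least the midpoint of $J$. The function $m_J^2-d_J^2$ is nondecreasing to the right of the midpoint. At $S_i+c\in J$ it equals $(m_J(S_i)+c)^2$. By R3, the score exceeds this point with $F_\eta$-probability at least $c>\varepsilon$. So $\lambda\ge(m_J(S_i)+c)^2$, and $m_J(S_i)^2\le g(S_i)+\lambda-c^2$.

For an unaltered patient, $|S_i-a_i|\le d_J(S_i)+B(Z_i)\Delta\le g(S_i)^{1/2}+B(Z_i)\Delta$.

For fixed $\varepsilon$, the pair $(J,\lambda)$ lies in a compact set, because $\lambda\le R_\eta(J)/\varepsilon$. The functions $g_{J,\lambda}$ are continuous in this pair and have an integrable envelope, so the uniform law of large numbers applies. Averaging the bounds above and using (2), (S9), (S12) and (S13),

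$$
\begin{aligned}
\frac1N\sum_i(S_i-a_i)^2&\le R_\eta(J)-c^2x+C\Delta\,R_\eta(J)^{1/2}+C\Delta^2+o_p(1)\\
&\le R_\eta(J_\eta)+(C\varepsilon^{1/4}-c^2)\,x+o_p(1).
\end{aligned}
$$

Choose $\varepsilon_0$ so that also $C\varepsilon_0^{1/4}\le c^2$. Then (S8) holds. The weights are bounded because $J\in\mathcal J$. $\square$

### A.5 Proof of Theorem 2

*(a)* Given the record, $N$ and the weights are fixed, so Step 4 uses a valid $p$-value. Under the null hypothesis the labels are independent of $(Z,\xi)$, and hence of the record.

*(b)* Let $\widehat F$ be the empirical distribution of $n_p$ independent draws from any $F$. The norm $\|\cdot\|_j$ is at most $2j$ times the Kolmogorov distance. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) therefore gives

$$
\mathbb P\big(\|\widehat F-F\|_j>n_p^{-1/3}\big)\le2\exp\{-n_p^{1/3}/(2j^2)\}=o(1/n_p). \tag{S14}
$$

The empirical distributions of the true and recorded pilot outcomes differ by at most $D_{n_p}/n_p$ in total variation. By (2), (S14) and contiguity, $\eta\in\widehat\Theta$ with $P_h$-probability tending to one.

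On this event, and for large $n_p$, $\widehat V\ge1/I_\varepsilon(\eta)$ and $\widehat V$ is bounded. In M2 and M3, boundedness follows from the continuity and positivity of $I_\varepsilon$. In M1, every $F_\zeta$ with $\zeta\in\widehat\Theta$ is within Kolmogorov distance $2\varepsilon+4n_p^{-1/3}<0.49$ of $F_\eta$. These parameters lie in a fixed compact set, since that distance has lower limit at least $1/2$ as $\zeta$ leaves all compact sets.

Thus $\delta^2N=O_p(1)$, and $\gamma\delta^2NI_\varepsilon(\eta)\ge z_*^2$ with probability tending to one. Lemmas 1 and 2 bound the conditional rejection probability by $\Phi(hz_*-z_{1-\alpha})+o_p(1)$, from below if $h>0$ and from above if $h<0$. Taking expectations proves (b).

*(c)* By (S14), with $\mathbb P_G$-probability $1-o(1/n_p)$,

$$
\Theta(G)\subseteq\widehat\Theta\subseteq\{\zeta\in\Theta:\|F_\zeta-G\|_j\le\varepsilon+3n_p^{-1/3}\}.
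$$

As in (b), the sets on the right eventually lie in a fixed compact set. The map $\zeta\mapsto F_\zeta$ is continuous in total variation by Scheffé's lemma. Any limit point $\zeta$ of members of these sets thus satisfies $\|F_\zeta-G\|_{j_0}\le\varepsilon$ for every fixed $j_0$. Finite unions of intervals approximate every Borel set in $(F_\zeta+G)$-measure, so $\zeta\in\Theta(G)$.

By continuity of $I_\varepsilon$, $\widehat V\to\sup_{\Theta(G)}1/I_\varepsilon$ uniformly on this event. Its complement contributes $o(1)$ to $\mathbb E_G\widehat V$, because $\widehat V\le n_p$. Since $n_p\delta^2\to0$, both claims follow. $\square$

### A.6 Proof of Theorem 3

For (a) and (b), fix $\eta\in\Theta(G)$ and $L>0$, and write $I=I_\varepsilon(\eta)$. Let $\bar F$ be the pooled outcome distribution under $P_1$, so that $\mathrm{TV}(\bar F,F_\eta)=O(\delta)$. Contaminate patients independently as follows.

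- For $i\le n_p$, transform $\bar F$ into $G$ by a maximal coupling.
- For $n_p<i\le n_L$, apply the kernel of Theorem 1(a).
- Leave later outcomes unchanged.

Each outcome is changed with probability at most $\varepsilon+O(\delta)$, and $\delta n=O(\sqrt n)$ for $n\le n_L$. By Hoeffding's inequality, for small $\delta$ the probability that $D_n>\varepsilon n+n^{2/3}$ for some $n\ge n_p$ is at most $\sum_{n\ge n_p}\exp(-n^{1/3}/2)\to0$. So this contamination is admissible for every procedure. The pilot record is i.i.d. from $G$.

Given the record, the labels are independent with success probabilities $\pi_i'=P_1(A_i=1\mid Y_i)$. For the pilot, Jensen's inequality and the Hellinger bound give

$$
\mathbb E\sum_{i\le n_p}(\pi_i'-\pi)^2\le n_p\gamma^2\int\frac{(f_1-f_0)^2}{\bar f}=O(n_p\delta^2)\to0. \tag{S15}
$$

For $n_p<i\le n_L$, the recorded outcomes follow a regular family with score $S_i'=\psi_{J_\eta}(s_\eta(Y_i))$ and information $I$. Hence (S4) holds for these patients, with $\pi_i'$ and $S_i'$ in place of $\pi_i$ and $S_i$.

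*(a)* Fix $\kappa\in(0,L)$ and put $N'=\min\{n_L,\max(N,n_\kappa)\}$. On $\{N\le n_L\}$, the test uses at most the first $N'$ labels and has conditional level $\alpha$. By (S15), replacing the pilot labels by independent Bernoulli$(\pi)$ variables changes their conditional law by $o_p(1)$ in total variation.

After this replacement, the Neyman–Pearson lemma shows that the most powerful conditional test is the randomized version of Step 4 with weights

$$
a_i=\operatorname{logit}\pi_i'-\operatorname{logit}\pi,\qquad n_p<i\le N'.
$$

By (S4), $\sum(a_i-\delta S_i')^2=o_p(1)$ and $\max|a_i|=o_p(1)$. Thus $\|a\|^2=\delta^2N'I+o_p(1)$, which is bounded away from zero. Apply Lemma 1 to the recorded family, treating the pilot record as part of $\xi$. The best conditional power is $\Phi(\sqrt{\gamma\delta^2N'I}-z_{1-\alpha})+o_p(1)$.

Put $\Pi(x)=\Phi(\sqrt x-z_{1-\alpha})$. Bounding the power by one on $\{N>n_L\}$, we obtain

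$$
1-\beta\le\mathbb E_G\,\Pi\big(\gamma I\max(\delta^2N,\kappa)\big)+1-\Pi(\gamma IL)+o(1).
$$

The function $\Pi$ is uniformly continuous, and the law of $N$ does not depend on $\kappa$ or $L$. Letting $\kappa\to0$ and $L\to\infty$ gives $\liminf\mathbb E_G\Pi(\gamma I\delta^2N)\ge1-\beta$.

With $y=\sqrt x$, the second derivative $\Pi''(x)$ has the sign of $z_{1-\alpha}-y-1/y$. So $\Pi$ is concave when $z_{1-\alpha}\le2$. Jensen's inequality gives $\liminf\gamma I\delta^2\,\mathbb E_GN\ge z_*^2$. Taking the supremum over $\eta\in\Theta(G)$ proves (a).

*(b)* Choose $\eta\in\Theta(G)$ and $\tau\in(0,z_*)$ with $c\,n^*(G)\le\tau^2/(\gamma I\delta^2)$, and take $L=\tau^2/(\gamma I)$. Let $Q_1$ be the law of $(A_i,Y_i)_{i\le n_L}$ under the contamination above. Let $Q_0$ have the same marginals, with the labels independent of the record.

The law $Q_0$ arises under $P_0$. First transform each of the first $n_L$ outcomes from $F_\eta$ into $\bar F$ by a maximal coupling, and then apply the same contamination. The probability of a change is still at most $\varepsilon+O(\delta)$, so this is admissible. We have

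$$
\log\frac{dQ_1}{dQ_0}=\sum_{i\le n_L}\log\Big\{1+\frac{(A_i-\pi)(\pi_i'-\pi)}\gamma\Big\}.
$$

By (S4) and (S15), $\max|\pi_i'-\pi|\to0$ and $\sum(\pi_i'-\pi)^2/\gamma\to\tau^2$ in probability. A Taylor expansion and the conditional central limit theorem show that the log likelihood ratio tends to $\mathcal N(-\tau^2/2,\tau^2)$ under $Q_0$. By the Neyman–Pearson lemma, a test of asymptotic level $\alpha$ has asymptotic power at most $\Phi(\tau-z_{1-\alpha})$.

Apply this to the test that rejects when the procedure rejects and $N\le n_L$. It follows that

$$
\liminf\mathbb P_G(N>n_L)\ge1-\beta-\Phi(\tau-z_{1-\alpha})>0.
$$

Since $n_L\ge c\,n^*(G)$, this proves (b).

*(c)* Mixing a weight that attains $\varepsilon^*(\eta)$ with the constant one gives a weight $w$ with $\mathbb E_\eta w<\varepsilon$ and $\mathbb E_\eta(w|S|)>\mathbb E_\eta|S|/2$. By R1, $\bar f\to f_0$ and $(f_1-f_0)/\delta\to s_\eta f_0$ in $L^1$. For small $\delta$, the same two inequalities therefore hold under $\bar F$ for the mean-zero function $\tilde s=(f_1-f_0)/(\delta\bar f)$.

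The proof of Theorem 1(b) now gives a kernel with $\mathbb P(Y\ne Z)\le\varepsilon$ and $\mathbb E\{\tilde s(Z)\mid Y\}=0$ when $Z\sim\bar F$. The last identity says that the kernel maps both arms to the same distribution. Apply it independently to every patient. This contamination is admissible by Hoeffding's inequality, and the record is independent of the labels. $\square$

## B Examples

We verify the conditions of M3 for the count and skewed outcomes considered by Xu, Li and Friede (2026). In each case $\theta=\log\mu$, where $\mu$ is the mean, and $\Theta$ is a compact subset of the open parameter space. Condition R1 is standard.

**Example 1** (Negative binomial and Poisson distributions). With equal exposure and variance $\mu+\phi\mu^2$, the score is $(z-\mu)/(1+\phi\mu)$. Condition R2 holds with $B$ a multiple of $1+z$.

Take $\mathcal C=\{1,2,3\}$, and let $H$ consist of the three indicators. The probabilities satisfy

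$$
\frac{(z+1)f_\eta(z+1)}{f_\eta(z)}=\frac{\mu(1+\phi z)}{1+\phi\mu}.
$$

The cases $z=1,2$ express $\eta$ as a smooth function of $\mathbb E_\eta H$. This function is Lipschitz on compact sets, which gives the first part of R3. The events $\{Z=0\}$ and $\{Z\ge4\}$ give the second part. For the Poisson distribution, fix $\phi=0$.

**Example 2** (Gamma and inverse Gaussian distributions). These are two-parameter exponential families with sufficient statistics $X=(z,\log z)$ and $X=(z,1/z)$, respectively. In both, the score is a strictly increasing affine function of $z$. Condition R2 holds with $B$ a multiple of $1+\|X\|$.

Take $\mathcal C=[1,2]$ and $H=(1,X)\,\mathbb I_{\mathcal C}$. Then $\mathbb E_\eta H$ determines $\mathbb E_\eta(X\mid Z\in\mathcal C)$ smoothly. This is the mean parameter of a minimal exponential family on $\mathcal C$, so it determines $\eta$ smoothly. The events $\{Z<1/2\}$ and $\{Z>3\}$ complete the verification of R3.
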